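# INCREMENTAL REINFORCEMENT LEARNING AT THE OPTIMAL SAMPLE COST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given an exploratory restart distribution, a poor policy always has a direction of improvement whose sign can be tested. An agent must also find this direction, and find another after every update. We determine the cost of the whole process when directions come from an arbitrary class $F$ that represents advantages but need not represent values. With horizon $T$, $K$ actions and coverage coefficient $C$, expected suboptimality $\varepsilon$ is reached in $O(TKC\log|F|/\varepsilon^2)$ episodes, plus a term that depends on neither $\varepsilon$ nor the number of states. A lower bound matches the leading term in every parameter, up to logarithms.

## 1. Introduction

Incremental methods improve a policy by moving it in a direction correlated with its advantages. They stall when the large advantages lie at rarely visited states. The manuscript [1], whose ideas reappear in conservative policy iteration [2], therefore measures performance from an exploratory distribution $m_e$.

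Its main result (theorem 5.4 and corollary 5.5 there) is a dichotomy: either the policy is near optimal, or there is a direction whose benefit can be verified from few rollouts. For a policy that is $\varepsilon$ from optimal, verification takes
$$O\big(T^2/(\nu_0\varepsilon^2)\big) \tag{1.1}$$
rollouts, where $\nu_0$ is the smallest state-action probability under the policy.

(The statement in [1] would give $T$ in place of $T^2$, but its proof gives (1.1). For a counterexample to the stated inequality, take one state, two equally likely actions, and rewards $0$ and $1$. The policy loses $1/2$, while the stated bound is $1/\sqrt{2T}$.)

This result does not find the direction, and it pays for only one update. Moreover, $\nu_0$ vanishes as the state space grows or the policy becomes deterministic. We remove all three limitations. If a class $F$ contains the required directions, then the *entire optimization* takes
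$$O\big(TKC\log|F|/\varepsilon^2\big)+\mathrm{poly}(T,K,C)\log|F| \tag{1.2}$$
episodes. Here $C$ bounds how much more often an optimal policy visits a state than the agent's policies do, and $KC$ replaces $1/\nu_0$.

The closest earlier bound is due to Agarwal, Bullins and Singh [3]. With the same kind of coefficient, they use $\tilde O(C^2\log|\Pi|/\varepsilon^2)$ episodes for a policy class $\Pi$, with polynomial factors in $K$ and $T$ suppressed. In terms of the mismatch $D$ between an optimal policy and $m_e$ itself, they use $\tilde O(D^3\log|\Pi|/\varepsilon^3)$. Their representation assumption, policy completeness, is weaker than ours.

Under an assumption like ours, policy search by dynamic programming [4] can be run with one regression per stage. This costs about $T^3KD\log|F|/\varepsilon^2$ episodes, whereas the leading term of (1.2) is at most $T^2KD\log|F|/\varepsilon^2$. Related guarantees under transfer error or gradient dominance appear in [5, 6], and near-minimax bounds for gradient methods in other settings appear in [7, 8]. Without any representation assumption, restarts do not suffice [9].

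The main idea is to pay for noisy estimation only once. The optimal advantage function is a reward equivalent to the true one [10], and near a good policy its returns have little variance. Each guess at this one function therefore predicts, cheaply, the advantages of *every* policy encountered. The noisy returns are needed only to choose among these $|F|$ predictors, and their evidence accumulates across updates. We also let one return inform all the decisions along its trajectory, as in structural nested models [11] and direct advantage estimation [12].

- In section 2, we state the model and the two assumptions.
- In section 3, we prove the lower bound.
- In section 4, we analyze an update that tolerates inaccurate directions.
- In section 5, we show how to find the directions, and prove (1.2) as theorem 5.3.
- In section 6, we describe what remains open.

## 2. Preliminaries

Consider a finite MDP with $K\ge2$ actions, rewards $R(s,a)\in[0,1]$, discount $\gamma$ and horizon $T=1/(1-\gamma)$. As in [1], values are normalized:
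$$J_\pi(s)=E_\pi\Big[(1-\gamma)\sum_t\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big].$$
The state-action value is $Q_\pi$ and the advantage is $A_\pi=Q_\pi-J_\pi$. Fix a deterministic optimal policy $\pi^*$, with functions $J^*,Q^*,A^*$, and put $\Delta_\pi=J^*-J_\pi$. The exploratory performance measure is $\omega(\pi)=E_{m_e}J_\pi$. The original one is $\eta(\pi)=E_{m_0}J_\pi$.

In an *episode*, the agent restarts at a state drawn from $m_e$ and acts for as long as it wishes. It has no other access to the MDP. Let $d_{\pi,m}$ be the normalized discounted state distribution of $\pi$ started from $m$, and let $d_\pi=d_{\pi,m_e}$.

A *run* is a trajectory stopped after each step with probability $1-\gamma$. Its length $N$ has mean $T$, and its *payoff* $Y$ is its last reward. Given a run of $\pi$ up to $(s_t,a_t)$, the payoff has mean $Q_\pi(s_t,a_t)$. For a run from $m$, we have $E\sum_{t<N}u(s_t)=T\,E_{d_{\pi,m}}u$. The performance difference lemma [2] states that
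$$J_{\pi'}(s)-J_\pi(s)=E_{\pi'}\Big[\sum_{t<N}A_\pi(s_t,a_t)\,\Big|\,s_0=s\Big]. \tag{2.1}$$

Let $F$ be a finite set of at least two functions from state-actions to $[0,1]$, and let $L=\log|F|$. For $h\in F$, put $h^\pi(s,a)=h(s,a)-\sum_{a'}\pi(a'|s)h(s,a')$. Let $\Pi_F$ be the set of policies that depend on $s$ only through the values $(h(s,\cdot))_{h\in F}$.

**Assumption 2.1.** *(Directions)* For every $\pi\in\Pi_F\cup\{\pi^*\}$, some $h\in F$ satisfies $\|h^\pi-A_\pi\|_\infty\le\iota$.

Thus $h$ need only approximate $Q_\pi$ up to an arbitrary function of the state. The tolerance $\iota$ lets $F$ be a cover of an infinite class.

**Assumption 2.2.** *(Coverage)* Call a start distribution $m$ *covered* if $d_{\pi^*,m}\le C\,d_\pi$ for all $\pi\in\Pi_F$. The distribution $m_e$ is covered, and $C$ is known.

The following fact is the source of the variance reduction.

**Lemma 2.3.** *Start a run at $(s,a)$, continue with $\pi$, and let $G=\sum_{t<N}A^*(s_t,a_t)$. Put $\sigma(s,a)=J^*(s)-Q_\pi(s,a)\in[0,1]$. Then*
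$$EG=-\sigma(s,a),\qquad EG^2\le2\sigma(s,a),\qquad \sum_a\pi(a|s)\sigma(s,a)=\Delta_\pi(s).$$

*Proof.* By (2.1), $EG=A^*(s,a)+Q_\pi(s,a)-Q^*(s,a)=-\sigma(s,a)$. Since $A^*\le0$,
$$G^2\le2\sum_{t<N}|A^*(s_t,a_t)|\sum_{t\le t'<N}|A^*(s_{t'},a_{t'})|.$$
The inner sum has conditional mean $\sigma(s_t,a_t)\le1$, which gives the second claim. The third follows from the definition of $\sigma$. □

Throughout, $O(\cdot)$ hides only absolute constants.

## 3. How Hard Is It to Find a Direction?

We first show that the leading term of (1.2) is necessary. In the example, good decisions influence a hidden bit that is revealed once per episode. Hiding latent states behind random names is a standard device (see [9]).

**Theorem 3.1.** *(Lower bound) There is an absolute $c>0$ with the following property. Let $K,H\ge2$ and $B$ be integers with $H\le T\le B$, and let $0<\varepsilon\le c/H$ and $0<\iota\le1/2$. There are a class $F$ and a family of MDPs with $m_0=m_e$ that satisfy both assumptions with*
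$$L=O(BH\log(K/\iota)),\qquad C=3HK^{H-1}.$$
*Every agent using at most $c\,TBK^H/(H\varepsilon^2)$ episodes has expected suboptimality greater than $\varepsilon$ on some member of the family.*

Since $H=O(\log C)$, the number of episodes required is
$$\Omega\left(\frac{TKCL}{\varepsilon^2\log^3C\,\log(K/\iota)}\right).$$

*Proof.* **The family.** Time is divided into blocks of $H$ steps. Each block begins with a uniformly random context $j\in\{1,\dots,B\}$ and the empty word. Each action is appended to the word. After each of the first $H-1$ steps, with probability $1/H$, the word is replaced by a uniformly random word of the same length. Call the context and word the *visible state*. Every context has a secret word $u_j$ of length $H$. Let $r_t=\frac12+\delta$ if step $t$ completes the secret word of the current context, and $r_t=\frac12$ otherwise, where $\delta\le\frac14$.

The state also contains a name from a large finite set. A secret labelling assigns bit $0$ to half the names and bit $1$ to the rest. Let $\xi_t$ be the bit of the current name. Initially the name is uniform and a block is beginning.

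At each step, with probability $1-\gamma$, the process enters an absorbing state that pays $\xi_t$ forever. There are no other rewards. Otherwise the visible state moves as above. The bit is then kept with probability $\gamma$, and redrawn from Bernoulli$(r_t)$ with probability $1-\gamma$. The next name is uniform among those carrying the new bit.

Ignoring absorption, $E\xi_{t+1}=\gamma E\xi_t+(1-\gamma)Er_t$. Hence every policy has value
$$\sum_t(1-\gamma)\gamma^{2t+1}E\xi_t=\frac{(1-\gamma)\gamma}{1-\gamma^3}E\xi_0+\lambda\sum_t\gamma^{2t}Er_t,\qquad \lambda=\frac{(1-\gamma)^2\gamma^3}{1-\gamma^3}\ge\frac1{24T}. \tag{3.1}$$
It is therefore optimal to spell the secret word. Doing so succeeds in each block with probability at least $(1-1/H)^{H-1}\ge1/e$.

**The assumptions.** Consider a policy that ignores names. By backward induction, all words of a given length that are not prefixes of $u_j$ have the same value, for a given context and bit. So $Q_\pi(s,\cdot)$ is constant unless the current word is a prefix of $u_j$. At a prefix, the correct action earns an extra amount in $[0,1]$, which by (3.1) does not depend on the bit.

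Let $F$ list all choices of the $B$ words and of these $BH$ amounts on a grid of spacing $\iota$. Policies in $\Pi_F$ ignore names, so assumption 2.1 holds.

At a given time before absorption, each visible state of the appropriate length has probability between $1/(BHK^{H-1})$ and $1/B$. Each bit has conditional probability in $[\frac14,\frac34]$. This gives the stated $C$, including at the absorbing states.

**Removing the names.** Draw the secret words and the labelling uniformly. Conditional on being new, a name is uniform among the unseen names, whatever its bit. As the number of names grows, any fixed number of steps therefore converges in total variation to an experiment in which names are independent noise. The convergence is uniform over agents. Training episodes are absorbed after geometric times, and the evaluation of the output policy is discounted. With enough names, passing to this experiment thus changes the expected value of the output by less than $\varepsilon$.

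**Information.** We may assume that each of the $n$ training episodes continues to absorption. Fix $j$ and the other secret words. Let $P_u$ be the law of the training data when $u_j=u$, and $P_0$ the law when context $j$ has no bonus.

Given the visible trajectory of an episode, the revealed bit has mean in $[\frac12,\frac34]$. Its means under $P_0$ and $P_u$ differ by at most $\delta N_u/T$, where $N_u$ counts the completions of $u$ in context $j$. The sum $\sum_uN_u$ counts the completed blocks with context $j$, so
$$E\sum_uN_u^2\le E\Big(\sum_uN_u\Big)^2\le\frac T{HB}+\frac{2T^2}{H^2B^2}\le\frac{2T}{HB}.$$
The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ now give
$$K^{-H}\sum_u\mathrm{KL}(P_0\|P_u)\le\frac{11n\delta^2}{THBK^H}.$$

Suppose the right side is at most $1/200$. By Pinsker's inequality, the output policy succeeds in any given block with probability at most $K^{-H}+\frac1{20}\le0.3<1/e$. Also $\sum_{k\ge1}\gamma^{2(kH-1)}\ge T/(32H)$. By (3.1), the expected suboptimality is $\Omega(\delta/H)$. Taking $\delta$ to be a sufficiently large constant times $H\varepsilon$ makes it at least $2\varepsilon$, and the theorem follows. □

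## 4. Incremental Improvement with Inaccurate Directions

A run says little about the actions that the policy seldom takes. We need an update that tolerates larger errors at those actions.

Fix $\beta>0$ and an integer $M\ge4$, and put $b=M\beta$. For a strictly positive policy $\pi$, let $w(s,a)=\beta/\pi(a|s)$. Given an estimate $g$ of $A_\pi$, define $\pi'=\beta/w'$ by
$$w'(s,a)=w(s,a)-\frac{g(s,a)+w(s,a)-c(s)}M. \tag{4.1}$$
Here $c(s)$ is the unique number for which $w'>0$ and $\sum_a\beta/w'(s,a)=1$. This is a log-barrier mirror step, closely related to inverse gap weighting [13]. The bonus $w$ is of the kind used in Exp3.P [14].

We measure an error $e$ by a Huber-type loss, which is a function of the state:
$$\ell(e)(s)=\sum_a\min\{\pi(a|s)e(s,a)^2,\ b|e(s,a)|\}.$$

**Theorem 4.1.** *Let $X(s)=\sum_a\pi'(a|s)A_\pi(s,a)$ and $\ell=\ell(g-A_\pi)$. At every state,*
$$X\ge-(K\beta+4\ell/\beta)/M. \tag{4.2}$$
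*Moreover, for every action $a$,*
$$A_\pi(s,a)+\tfrac34w(s,a)\le X+2K\beta+2\ell/\beta+\Phi_\pi(s,a)-\Phi_{\pi'}(s,a), \tag{4.3}$$
*where $\Phi_\pi(s,a)=M\beta/\pi(a|s)+(M-\frac54)\beta\sum_{a'}\log\pi(a'|s)$.*

*Proof.* Suppress the state. Write $e=g-A_\pi$ and $y_a=\pi'_a/\pi_a-1$, and let $\ell_a$ be the term of $\ell$ for action $a$. Multiplying (4.1) by $\pi'_a-\pi_a$ and summing gives
$$X=\sum_a\Big[\frac{b\,y_a^2}{1+y_a}-y_a(\pi_ae_a+\beta)\Big].$$
For $y>-1$ and $|z|\le\frac12$ we have $y^2/(1+y)-yz\ge-z^2/2$, as one checks separately for $y\le1$ and $y>1$.

If $\pi_a|e_a|\le b/4$, take $z=(\pi_ae_a+\beta)/b$. The bracket is then at least $-(\beta+\ell_a/\beta)/M$. Otherwise $|y_a\pi_ae_a|\le|e_a|\le4\ell_a/b$, and we take $z=\beta/b$ for the remaining terms. This proves (4.2).

Next, multiplying (4.1) by $\pi'_a$ and summing gives
$$c=\sum_a\pi'_ag_a+K\beta-(M-1)\beta\sum_ay_a.$$
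In both branches of the loss, $|e_a|\le w_a/4+\ell_a/\beta$. Hence
$$c\le X+\tfrac54K\beta+\ell/\beta-(M-\tfrac54)\beta\sum_ay_a.$$
Also,
$$A_\pi(a)+\tfrac34w_a\le g_a+w_a+\ell/\beta=c+M(w_a-w'_a)+\ell/\beta.$$
Combining these and using $y_a\ge\log(1+y_a)$ proves (4.3). □

We also need to know that an update does not lead to states where the old policy is poor. Write $X_-=\max(-X,0)$.

**Lemma 4.2.** *Both $E_{d_\pi}\Delta_\pi$ and $E_{d_{\pi'}}\Delta_\pi$ are at most $2\sqrt z$, where $z=E_{m_e}\Delta_\pi+T\,E_{d_{\pi'}}X_-$.*

*Proof.* For a transition under $\pi'$,
$$\Delta_\pi(s)-\gamma E\Delta_\pi(s')=J^*(s)-\sum_a\pi'(a|s)Q^*(s,a)+X(s)\ge X(s).$$
Thus $\gamma^tE_{\pi'}\Delta_\pi(s_t)\le\min(z,\gamma^t)\le\sqrt z\,\gamma^{t/2}$. Multiply by $1-\gamma$ and sum over $t$. The argument for $d_\pi$ is the same, with $0$ in place of $X$. □

## 5. A Different Way to Estimate Directions

A fresh regression at each update would multiply the cost by the number of updates. We instead use two levels of prediction, and restart only the cheap one when the policy changes.

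- In 5.1, we give the algorithm.
- In 5.2, we bound its estimation error.
- In 5.3, we bound the total cost and return to $\eta$.

### 5.1. Betting on directions

Both levels use the same device, which combines the multiplicative update of [15] with the idea of defensive forecasting [16]. Let $\mathrm{clip}$ denote truncation to $[-b,b]$.

Suppose that experts indexed by $F$ have probability weights $p_i$ and make predictions $v_i(s,a)\in[-1,1]$. Their *center* $g(s,a)$ is the smallest number in $[-1,1]$ for which the *scores*
$$\phi_i(s,a)=\mathrm{clip}\big(\pi(a|s)(v_i(s,a)-g(s,a))\big)$$
satisfy $\sum_ip_i\phi_i(s,a)=0$. It exists by continuity. A *bet* is a linear functional $Z$ with $|Z(\phi_i)|\le\frac12$ for all $i$. It changes the weights to $p_i(1+Z(\phi_i))$.

**Lemma 5.1.** *The weights remain a probability vector. If they start uniform, then along any sequence of predictions and bets, every expert $i$ satisfies $\sum\big(Z(\phi_i)-Z(\phi_i)^2\big)\le L$.*

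*Proof.* By linearity, $\sum_ip_iZ(\phi_i)=0$. Each weight starts at $1/|F|$ and stays at most $1$. Now use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. □

The algorithm works in *phases*. A phase has a parameter $\beta\le\beta_0=(c_0TKC)^{-30}$, where $c_0$ is a large absolute constant. Set
$$M=\lceil\beta^{-1/30}\rceil,\qquad n=\frac{CL}{TK\beta^2}.$$
Thus $M\ge c_0TKC$ and $M^{-30}\le\beta\le2M^{-30}$.

The phase has $M^2$ *rounds*, each of $\lceil n/M^2\rceil$ *steps*. The policy $\pi$ is fixed during a round. There is one *outer* weight vector on $F$, set to uniform at the start of the phase. Each $f\in F$ also has its own *inner* weight vector on $F$, set to uniform at the start of every round.

Write
$$(\phi\cdot g)(s)=\sum_a\phi(s,a)g(s,a),\qquad \phi^\circ(s,a)=\phi(s,a)-\pi(a|s)\sum_{a'}\phi(s,a').$$
Then $\sum_a\phi^\circ(s,a)=0$ and $\phi^\circ\cdot Q_\pi=\phi\cdot A_\pi$. A step proceeds as follows.

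1. For each $f$, let $g_f$ be the center of $(h^\pi)_{h\in F}$ under the inner weights of $f$. Let $g$ be the center of $(g_f)_{f\in F}$ under the outer weights. Compute $\pi'$ from $\pi$ and $g$ by (4.1).

2. Draw a run $(s_t,a_t)_{t<N}$ of $\pi$ from $m_e$, with payoff $Y$.

3. In a second episode, draw $s\sim\mu=\frac12(d_\pi+d_{\pi'})$ by following one of the two policies for a geometric time. From $s$, start a run with a uniform action $a$ and continue with $\pi$. Let $N'$ and $Y'$ be its length and payoff. For each $f$, let $G_f$ be the sum of $f-\max_{a'}f(\cdot,a')$ along this run.

4. Call the step *regular* if $N,N'\le M^2$ and at most $12$ actions in the first run have $\pi(a_t|s_t)<\sqrt\beta$. If it is regular, update the inner weights of each $f$ with the bet
$$Z_f(\phi)=M^3\big[K\phi^\circ(s,a)G_f-(\phi\cdot g_f)(s)\big],$$
and update the outer weights with the bet
$$Z(\phi)=\zeta\Big[\sum_{t<N}\Big(\frac{Y\phi^\circ(s_t,a_t)}{\pi(a_t|s_t)}-(\phi\cdot g)(s_t)\Big)+\phi^\circ(s,a)Y'-\frac{(\phi\cdot g)(s)}K\Big].$$
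Here $\zeta\le1/50$ is a small absolute constant. If the step is not regular, all bets are zero.

At the end of a round, replace $\pi$ by the $\pi'$ of a uniformly random step of that round. The phase returns the policy $\pi$ of a uniformly random round. If the initial policy is in $\Pi_F$, so is every policy constructed.

Let us check that the bets are legal. Scores satisfy $|\phi|\le\min(2\pi,b)$ and $|\phi^\circ|\le2Kb$. On a regular step, $|Z_f|\le3M^8\beta\le\frac12$. In the outer bracket, the rare actions contribute at most $24$ through $\phi/\pi$, and everything else contributes $O(M^3\sqrt\beta)\le1$. So $|Z|\le\frac12$.

A step is irregular with probability at most
$$2e^{-M}+(M^2K\sqrt\beta)^{13}=O(\beta^5).$$
The displayed formulas for the bets are always $O(N+N')$. By Cauchy–Schwarz, zeroing them on irregular steps changes their means by $O(T\beta^{5/2})$.

### 5.2. Why are the directions accurate?

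A bar will denote an expectation averaged over all steps of a phase. With $\ell=\ell(g-A_\pi)$, define
$$\mathcal E=\overline{E_{d_\pi}\ell+M^{-1}E_{d_{\pi'}}\ell},\qquad \mathcal D=\overline{E_\mu\Delta_\pi}.$$

**Theorem 5.2.** *If $\iota\le\beta^3$, then $\mathcal E=O(K\beta^2/C+M^{11}\beta^2\mathcal D)$.*

*Proof.* For $\phi=\mathrm{clip}(\pi e)$ and any $e'$, the following hold at each state:
$$\phi\cdot e=\ell(e),\quad \sum_a\frac{\phi^2}\pi\le\ell(e),\quad |\phi\cdot e'|\le\tfrac14\ell(e)+4\ell(e'),\quad \ell(e+e')\le4\ell(e)+4\ell(e'). \tag{5.1}$$
Each holds action by action. For the third, separate the cases $|e'|\le|e|/4$ and $|e'|>|e|/4$.

Let $f^*$ be the member of $F$ that assumption 2.1 supplies for $\pi^*$. Then $f^*-\max_{a'}f^*(\cdot,a')$ is within $2\iota$ of $A^*$. Put
$$\ell_1=\ell(A_\pi-g_{f^*}),\qquad \ell_2=\ell(g_{f^*}-g).$$
All moments of bets below are conditional on the preceding steps.

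**The inner level.** In each round, apply lemma 5.1 to the inner weights of $f^*$ and an expert $h$ with $\|h^\pi-A_\pi\|_\infty\le\iota$. In the resulting inequality, replace the score of $h$ by $\phi=\mathrm{clip}(\pi(A_\pi-g_{f^*}))$, and replace $G_{f^*}$ by the $G$ of lemma 2.3. Each term changes by $O(M^7\iota)=O(\beta^{5/2})$.

It remains to study
$$W=M^3\big[K\phi^\circ(s,a)G-(\phi\cdot g_{f^*})(s)\big].$$
Lemma 2.3 gives $E[W|s]=M^3\ell_1$ and
$$E[W^2|s]\le M^6\Big(\ell_1^2+2K\sum_a(\phi^\circ)^2\sigma\Big)\le M^6\Big(2Kb\,\ell_1+4K\sum_a\phi^2\sigma+4K^3b^2\Delta_\pi\Big).$$
Split the actions according to whether $\pi(a|s)\le M^{-5}$. Using (5.1) for the first group and $\sum_a\pi\sigma=\Delta_\pi$ for the second,
$$\sum_a\phi^2\sigma\le M^{-5}\ell_1+M^5b^2\Delta_\pi.$$
Consequently,
$$E[W-W^2|s]\ge\tfrac12M^3\ell_1-8M^{14}\beta^2\Delta_\pi.$$
A round has at least $n/M^2$ steps. Accounting for irregular steps, we obtain
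$$\overline{E_\mu\ell_1}=O\Big(\frac L{nM}+M^{11}\beta^2\mathcal D+\beta^{5/2}\Big). \tag{5.2}$$

**The outer level.** Now let $\phi=\mathrm{clip}(\pi(g_{f^*}-g))$ be the outer score of $f^*$. Define the measure $\rho=Td_\pi+\mu/K$. Before zeroing on irregular steps, $Z(\phi)$ has mean $\zeta\int\phi\cdot(A_\pi-g)\,d\rho$. By (5.1), the actual bet satisfies
$$EZ(\phi)\ge\zeta\int\big(\tfrac34\ell_2-4\ell_1\big)\,d\rho-O(T\beta^{5/2}). \tag{5.3}$$

We next bound its second moment. The terms $\phi^\circ/\pi$ along the run are martingale differences, and $\sum_a(\phi^\circ)^2/\pi\le\sum_a\phi^2/\pi\le\ell_2$. Since $Y,Y'\in[0,1]$,
$$E\Big(Y\sum_{t<N}\frac{\phi^\circ(s_t,a_t)}{\pi(a_t|s_t)}\Big)^2\le T\,E_{d_\pi}\ell_2,\qquad E\big(\phi^\circ(s,a)Y'\big)^2\le\frac{E_\mu\ell_2}K.$$

For the remaining terms, write $\phi\cdot g=\phi\cdot A_\pi+\phi\cdot(g-A_\pi)$. The advantages have mean zero under $\pi$, lie in $[-1,1]$, and are at most $\Delta_\pi$. So $\sum_a\pi A_\pi^2\le2\Delta_\pi$. Separating the cases $\Delta_\pi\le M^{-2}$ and $\Delta_\pi>M^{-2}$ gives
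$$(\phi\cdot A_\pi)^2\le\min(2\ell_2\Delta_\pi,\ K^2b^2)\le2\ell_2/M^2+M^6\beta^2\Delta_\pi.$$
The quantity $|\phi\cdot(g-A_\pi)|$ is at most $2Kb\le M^{-2}$, and by (5.1) it is also $O(\ell_1+\ell_2)$. Hence
$$(\phi\cdot g)^2=O\big((\ell_1+\ell_2)/M^2+M^6\beta^2\Delta_\pi\big).$$
On a regular step $N\le M^2$, so Cauchy–Schwarz along the run yields
$$EZ(\phi)^2\le O(\zeta^2)\int\big(\ell_1+\ell_2+M^8\beta^2\Delta_\pi\big)\,d\rho. \tag{5.4}$$

Choose $\zeta$ so that the coefficient of $\ell_2$ in (5.4) is at most $\zeta/4$. Apply lemma 5.1 to $f^*$ over the *whole phase*, which has at least $n$ steps. Equations (5.3) and (5.4), with $\ell\le4\ell_1+4\ell_2$, give
$$\overline{\int\ell\,d\rho}=O\Big(\frac Ln+\overline{\int(\ell_1+M^8\beta^2\Delta_\pi)\,d\rho}+T\beta^{5/2}\Big).$$
We have $T(d_\pi+d_{\pi'}/M)\le\rho\le3T\mu$. Divide by $T$ and substitute (5.2). The result follows because $L/(nT)=K\beta^2/C$, which dominates both $L/(nM)$ and $\beta^{5/2}$. □

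The first term of this bound does not grow with the number of rounds. The second is small whenever the policies are reasonably good.

### 5.3. What does the whole optimization cost?

Start from the uniform policy. Run phases $k=1,2,\dots$ with $\beta_k=\min\{\beta_0,\,2^{-k}/(TK)\}$, each beginning at the output of the previous phase.

**Theorem 5.3.** *(Main theorem) There is an absolute constant $c$ such that the following holds for every $\varepsilon\in(0,1)$. Suppose assumptions 2.1 and 2.2 hold with $\iota\le(\varepsilon/(TKC))^c$. After $\log_2(1/\varepsilon)+O(1)$ phases, the algorithm returns a stationary policy $\hat\pi$ with*
$$E\big[E_m(J^*-J_{\hat\pi})\big]\le\varepsilon\qquad\text{for every covered }m.$$
*It uses*
$$O\Big(\frac{TKC\log|F|}{\varepsilon^2}+(TKC)^{62}\log|F|\Big)$$
*episodes, each of expected length at most $2T$.*

*Proof.* For large $c$, the condition $\iota\le\beta_k^3$ holds in every phase.

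We first bound $w$. Since $|g|\le1$, update (4.1) preserves the property $\max_aw-\min_aw\le2$. So does decreasing $\beta$ between phases. Also $\min_aw\le K\beta\le1$. Thus $w\le3$ and $\pi\ge\beta/3$ throughout.

Consider one phase, with initial policy $\pi_1$. For covered $m$, define
$$\Psi_m(\pi)=E_m\Delta_\pi+\tfrac34T\,E_{s\sim d_{\pi^*,m}}w(s,\pi^*(s)).$$
Let $\Psi^{\rm in}$ be the supremum of $E\Psi_m(\pi_1)$ over covered $m$, and let $U=TC\mathcal E/\beta$.

Put $a=\pi^*(s)$ in (4.3) and integrate against $Td_{\pi^*,m}$. By (2.1), the left side becomes $\Psi_m(\pi)$. We average the right side over the $M^2$ updates of the phase. Each update comes from a uniformly random step of its round, so in expectation these averages agree with the barred ones. There are three contributions besides $2TK\beta$.

- By coverage, the loss term contributes at most $2U$.
- The $\Phi$ terms telescope. They contribute $O\big(\Psi^{\rm in}/M+TK\beta\log(3/\beta)/M\big)$, and $\log(3/\beta)=O(M)$.
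- As in the natural gradient analysis of [5], we charge $X$ to the improvement of $\omega$. By (4.2), the function $X+(K\beta+4\ell/\beta)/M$ is nonnegative. Coverage and (2.1) therefore give
$$T\,E_{d_{\pi^*,m}}X\le C\big(\omega(\pi')-\omega(\pi)\big)+\frac{TC}M\Big(K\beta+\frac4\beta E_{d_{\pi'}}\ell\Big).$$
The changes in $\omega$ sum to at most $E_{m_e}\Delta_{\pi_1}$, whose expectation is at most $\Psi^{\rm in}$.

Since $C\le M$, we conclude that
$$\overline{\Psi_m}=O(\Psi^{\rm in}/M+TK\beta+U). \tag{5.5}$$

It remains to bound $U$. Put $x=\overline{\Psi_{m_e}}+TK\beta+4U$. Lemma 4.2, inequality (4.2) and Jensen's inequality give $\mathcal D\le2\sqrt x$. By theorem 5.2,
$$U=O\big(TK\beta+M^{12}\beta\sqrt x\big)=O\big(TK\beta+M^{25}\beta^2+x/M\big)=O(TK\beta+x/M).$$
Substitute (5.5) with $m=m_e$ into $x$. For large $c_0$, the resulting term $O(U/M)$ can be absorbed on the left, so $U=O(TK\beta+\Psi^{\rm in}/M)$. Returning to (5.5), we obtain
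$$\overline{\Psi_m}\le\tfrac14\Psi^{\rm in}+O(TK\beta).$$

The left side is the expected $\Psi_m$ of the phase's output. Decreasing $\beta$ cannot increase $\Psi_m$, and initially $\Psi_m\le2$. By induction, the output of phase $k$ has $E\Psi_m=O(2^{-k})$. This proves the accuracy claim.

Phase $k$ uses $O(CL/(TK\beta_k^2))$ episodes. The phases with $\beta_k<\beta_0$ form a geometric series with sum $O(TKCL/\varepsilon^2)$. There are at most $\log_2(1/\beta_0)$ other phases, and together they cost $O((TKC)^{62}L)$. □

The theorem applies to every covered start distribution, although the agent only ever starts from $m_e$. This gives both a statewise guarantee, as in [1], and a guarantee for $\eta$.

**Corollary 5.4.** *Under assumption 2.1, with $\iota$ as in theorem 5.3:*

*(i) If $d_\pi(s)\ge d_0$ for all $s$ and all $\pi\in\Pi_F$, then $E[J^*(s)-J_{\hat\pi}(s)]\le\varepsilon$ at every state, with leading cost $O(TKL/(d_0\varepsilon^2))$.*

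*(ii) If $d_{\pi^*,m}\le D\,m_e$ for $m=m_0$ and $m=m_e$, then $E[\eta(\pi^*)-\eta(\hat\pi)]\le\varepsilon$, with leading cost $O(T^2KDL/\varepsilon^2)$.*

*Proof.* In (i), every distribution is covered with $C=1/d_0$. In (ii), use $d_\pi\ge m_e/T$ and take $C=TD$. □

A policy whose least likely state has probability $d_0$ has $1/\nu_0\ge K/d_0$. So the leading cost in (i), which pays for finding and following every direction, is at most $L/T$ times the bound (1.1) for testing a single given direction at such a policy.

## 6. What Remains Open?

Theorems 3.1 and 5.3 determine the sample cost up to logarithms once $\varepsilon$ is below a fixed inverse polynomial in $TKC$. The additive term is large, and we have not tried to optimize its exponent. The optimal cost at coarse accuracy remains open.

The result is statistical. The algorithm keeps a weight for each pair of functions in $F$, whereas the method of [3] needs only a classification oracle. We also do not prove that $\eta$ increases at every update.

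Finally, the lower bound uses a class that represents advantages but not values. Theorem 5.3 applies to classes that represent $Q_\pi$ itself, but a smaller dependence on $T$ may be possible for them.
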